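\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Ar}{\mathfrak{A}}
\newcommand{\Push}[1]{\mathrm{push}_{#1}}
\newcommand{\Pop}[1]{\mathrm{pop}_{#1}}
\newcommand{\Clone}[1]{\mathrm{clone}_{#1}}
\newcommand{\Col}{\mathrm{collapse}}
\newcommand{\test}[1]{{?}{#1}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\edge}[1]{\mathrel{\vdash^{\mathrm{#1}}}}
\newcommand{\jump}{\curvearrowright}
\newcommand{\cut}{{\restriction}}
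\newcommand{\RA}{\mathrm{RA}}
\newcommand{\ep}{\exists^{+}}

\title{Nested Pushdown Trees of All Levels Are First-Order Interpretable
in One Collapsible Pushdown Graph of Level 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kartzow showed that nested pushdown trees of level $n$ are first-order
interpretable in collapsible pushdown graphs of level $n+1$, and he
conjectured that level $n$ does not suffice. We prove that the optimal level
for first-order interpretations is $\min(n+1,3)$. Here a collapsible pushdown
graph consists of the reachable configurations, without
$\varepsilon$-contraction. The upper bound comes from a single graph of
level~$3$ that interprets arithmetic. Every computably enumerable structure,
and hence every nested pushdown tree and every collapsible pushdown graph, has
a $\Sigma_2$ interpretation in this graph. A single graph of level~$4$
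achieves the same with positive existential formulas. For the lower bound we
construct a nested pushdown tree of level~$2$ that is not tree-automatic, and
one of level~$1$ that is not first-order interpretable in any graph of bounded
degree. We also settle the converse question: some collapsible pushdown graph
of level~$2$ is not first-order interpretable in any nested pushdown tree of
any level.
\end{abstract}

\section{Introduction}

Collapsible pushdown systems were introduced by \citet{HMOS08} as an automaton
model for higher-order recursion schemes. They work on a nested stack whose
letters carry links to lower parts of the stack. Their configuration graphs
have decidable modal $\mu$-calculus theories, and the
$\varepsilon$-contractions of these graphs form a hierarchy that is strict at
every level \citep{KP12}. First-order logic is decidable on the first two
levels because the graphs of level~$2$ are tree-automatic \citep{Kar13}.
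\citet{Bro12,Bro14} proved that it is undecidable from level~$3$ on, and that
existential sentences are undecidable from level~$4$ on. \citet{Par14} showed
that existential sentences are still decidable on level~$3$.

Nested pushdown trees go back to \citet{ACM06}. Such a tree consists of the
runs of a pushdown system, and it has additional jump edges from each call to
its returns. \citet{Kar12} extended this notion to pushdown systems of
level~$n$ and proved that first-order model checking is decidable on the
resulting structures ($n$-NPT) for $n\leq 2$. He placed his hierarchy below the
collapsible one by a first-order interpretation of every $n$-NPT in a
collapsible pushdown graph of level $n+1$. He then asked two questions.
\begin{enumerate}
\item Are the $n$-NPT already interpretable in collapsible pushdown graphs of
  level $n$?
\item Conversely, are the collapsible pushdown graphs of level $n$ or $n+1$
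  interpretable in $n$-NPT?
\end{enumerate}
He conjectured that both answers are negative.

In this paper we answer both questions for first-order interpretations. The
answer to the first one is negative for $n\leq 2$ and positive for all
$n\geq 3$. In fact, one graph of level~$3$ interprets all nested pushdown trees
of all levels, because it interprets $(\N,+,\cdot)$. Consequently, the
collapsible pushdown hierarchy itself has exactly three levels up to
first-order interpretations. Kartzow's interpretation only tests for short
paths, so one might hope to save the conjecture by forbidding universal
quantifiers and negation. This fails for $n\geq 4$: one graph of level~$4$
interprets every computably enumerable structure by positive existential
formulas. Concerning the second question, the graphs of level~$1$ are
interpretable in nested pushdown trees, but some graph of level~$2$ is not
interpretable in a nested pushdown tree of any level.

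The closest earlier results are Broadbent's undecidability theorems. We borrow
two ideas from them: a formula can compare the targets of links, and an
existential formula can demand that one stack is reached by two different
procedures. Undecidability alone does not provide interpretations of other
structures, and to our knowledge no collapsible pushdown graph was known to
interpret arithmetic. The stacks by which we represent numbers are modelled on
the half-grid example of \citet{HMOS08}. Our answer to the second question
combines Kartzow's relevant ancestors with a theorem of \citet{PZ78}.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:results} we
state the results and explain the ideas behind them. Sections~\ref{sec:three}
and~\ref{sec:four} construct the graphs of level $3$ and $4$.
Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:converse} treats the second question.
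Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

For a finite sequence $u$ we write $|u|$ for its length and $u\cut j$ for its
prefix of length $j$. The prefix order is denoted by $\preceq$. All signatures
are finite.

\subsection{Interpretations}

An \emph{interpretation} of a relational structure $\mathfrak{B}$ in a
structure $\mathfrak{C}$ consists of first-order formulas, possibly with
parameters, that define a set of $d$-tuples of $\mathfrak{C}$, relations on
this set, and a congruence such that the quotient is isomorphic to
$\mathfrak{B}$. It is \emph{simple} if $d=1$, there are no parameters, and the
congruence is equality. The interpretations that we construct are simple,
whereas our lower bounds exclude arbitrary ones.

A formula is $\ep$ (positive existential) if it is built from atoms by
$\land$, $\lor$ and $\exists$. It is $\Sigma_2$ if it is equivalent to a prenex
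formula with prefix $\exists^*\forall^*$. An interpretation is $\ep$ or
$\Sigma_2$ if all its formulas are. Both classes of formulas are closed under
$\land$, $\lor$ and $\exists$.

A structure is \emph{computably enumerable} (c.e.) if it is isomorphic to a
structure whose universe is a c.e.\ subset of $\N$ and whose relations are
c.e. \emph{Arithmetical} structures are defined in the same way. Let
$\Ar=(\N,\mathrm{Succ},\mathrm{Add},\mathrm{Mult})$, where the relations are
the graphs of successor, addition and multiplication. We use the theorem of
Davis, Putnam, Robinson and Matiyasevich in the following form.

\begin{theorem}[see \citealp{Mat93}]\label{thm:dprm}
From an index of a c.e.\ relation on $\N$ one can compute an $\ep$ formula that
defines this relation in $\Ar$.
\end{theorem}

A structure is \emph{stable} if no formula linearly orders arbitrarily large
finite sets of tuples. It is \emph{superstable} if, for each cardinal
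$\lambda\geq 2^{\aleph_0}$, its elementary extensions realise at most $\lambda$
types of elements over any set of $\lambda$ parameters. If a structure has one
of these two properties, then so has every structure interpretable in it (see
\citealp{Hod93} for background).

\subsection{Collapsible Pushdown Graphs and Nested Pushdown Trees}

Let $\Sigma$ be a finite alphabet with a bottom symbol $\bot$. A $1$-stack is a
nonempty word, and a $(k+1)$-stack is a nonempty list $[s_1:\dots:s_m]$ of
$k$-stacks. The top is on the right, and the number of entries is the
\emph{width}. We also use the colon for appending entries, and we drop brackets
where possible. The initial $n$-stack contains only the letter $\bot$.

The operation $\Clone{k}$, for $2\leq k\leq n$, duplicates the last entry of
the topmost $k$-stack. The operation $\Pop{k}$, for $1\leq k\leq n$, removes
this entry and is undefined if it is the only one. For $\sigma\neq\bot$,
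$\Push{\sigma}$ appends $\sigma$ to the topmost word. For $2\leq k\leq n$,
$\Push{\sigma,k}$ appends the letter $(\sigma,k,m-1)$, where $m$ is the width
of the topmost $k$-stack. This letter has \emph{symbol} $\sigma$ and a
\emph{link of level $k$}. Clones copy letters unchanged. If the topmost letter
is $(\sigma,k,j)$, then $\Col$ cuts the topmost $k$-stack down to its first $j$
entries, provided that $j\geq 1$. On a letter without link it acts as
$\Pop{1}$.

A \emph{collapsible pushdown system of level $n$} has finitely many states, an
initial state, and finitely many labelled transitions
$(q,\sigma,q',\mathrm{op})$. Such a transition leads from $(q,s)$ to
$(q',\mathrm{op}(s))$ if the topmost symbol of $s$ is $\sigma$. The
configurations reachable from the initial one, with one edge relation for each
label, form a \emph{collapsible pushdown graph of level $n$} ($n$-CPG). Every
$n$-CPG is isomorphic to an $(n+1)$-CPG.

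A system without links and without $\Col$ is a \emph{pushdown system of level
$n$} ($n$-PS). The width of a run is the width of its last $n$-stack. Note that
a transition changes the width by at most $1$.

\begin{definition}[\citealp{Kar12}]
The \emph{nested pushdown tree} ($n$-NPT) of an $n$-PS has as elements the runs
from the initial configuration. For each transition $\delta$ it has an edge
$\rho\vdash^{\delta}\rho'$ if $\rho'$ extends $\rho$ by $\delta$. It has a
\emph{jump edge} $\rho\jump\rho'$ if $\rho'$ extends $\rho$ by at least two
transitions, both runs have the same width, and all runs strictly between them
are wider.
\end{definition}

\subsection{Systems Given by Rules}\label{sec:rules}

We describe collapsible systems of level at least $2$ by \emph{rules}
$q\to q'\colon\alpha_1;\dots;\alpha_r$. Each $\alpha_i$ is a stack operation or
a test $\test{X}$. The test leaves the stack unchanged and is defined only if
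the topmost symbol belongs to $X$. A rule applies if the whole sequence is
defined.

Rules are just abbreviations. We replace $\test{X}$ by a $\Clone{2}$ that is
allowed only on the symbols in $X$, followed by a $\Pop{2}$. Then we perform
the operations one at a time, using fresh intermediate states and a fresh label
for each step. A configuration whose state is not intermediate is reachable if
and only if it is reachable by rules. For a rule with name $\gamma$, we write
$x\vdash^{\gamma}y$ if it leads from $x$ to $y$. This relation is
$\ep$-definable in the graph, since it says that there is a path with a fixed
sequence of labels.

\section{Comparing the Two Hierarchies}\label{sec:results}

Our main construction is the following.

\begin{theorem}\label{thm:universal}
There are a $3$-CPG $\G_3$ and a $4$-CPG $\G_4$ such that every c.e.\ structure
has
\begin{enumerate}
\item a simple $\Sigma_2$ interpretation in $\G_3$, and
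\item a simple $\ep$ interpretation in $\G_4$.
\end{enumerate}
Both interpretations are computable from a c.e.\ presentation of the structure.
\end{theorem}

Nested pushdown trees, collapsible pushdown graphs and their
$\varepsilon$-contractions are c.e., uniformly in the system and its level.
Thus, the theorem applies to all of them.

\begin{corollary}
A structure is interpretable in $\G_3$ if and only if it is arithmetical. The
first-order theory of $\G_3$ is many-one equivalent to true arithmetic.
\end{corollary}
\begin{proof}
$\Ar$ is interpretable in $\G_3$ by the theorem, and $\G_3$ is interpretable in
$\Ar$ because it is c.e. Neither interpretation has parameters. The structures
interpretable in $\Ar$ are exactly the arithmetical ones.
\end{proof}

\begin{remark}
The existential theory of every $3$-CPG is decidable \citep{Par14}, while the
$\ep$ theory of $\Ar$ is not. Hence, $\Sigma_2$ cannot be replaced by
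``existential'' in part (1) of the theorem, and level $4$ cannot be replaced by
level $3$ in part (2).
\end{remark}

The next two theorems answer the questions from the introduction.

\begin{theorem}\label{thm:level}
Let $n,k\geq 1$. Every $n$-NPT is interpretable in some $k$-CPG if and only if
$k\geq\min(n+1,3)$.
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $n,k\geq 1$. Every $k$-CPG is interpretable in some $n$-NPT if and only if
$k=1$. Moreover, there is one $2$-CPG that is not interpretable in any nested
pushdown tree of any level.
\end{theorem}

By Theorem~\ref{thm:level}, the levels $1$, $2$ and $3$ of the collapsible
hierarchy interpret three different classes of structures. By
Theorem~\ref{thm:universal}, the higher levels add nothing.

\subsection{Towards the Interpretations}

A formula has no obvious way to compare numbers that are stored in unrelated
stacks. We therefore represent all numbers by the prefixes of one infinite
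stack. A certificate for an arithmetical fact is a stack that starts with a
long such prefix and continues with a computation. The values in this
computation are links into the common prefix, so equal values are represented
by the same vertex of the graph.

The system can guess a certificate, but it cannot compare two links. On level
$3$ we leave the comparisons to a universal quantifier. On level $4$ we use the
additional level to write down a protocol of the comparisons. One procedure
records the left-hand sides of all required equations, and another procedure
records the right-hand sides. The equations hold if and only if both procedures
produce the same stack, which is an existential statement.

\section{Arithmetic on Level 3}\label{sec:three}

In this section we prove the following.

\begin{proposition}\label{prop:three}
There is a $3$-CPG $\G_3$ in which $\Ar$ has a simple $\Sigma_2$
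interpretation.
\end{proposition}

We first generate a tree in which every node has a pointer to an arbitrary
ancestor. Afterwards, we work in this tree and can forget about stacks.

\subsection{A Tree with Pointers}

\begin{definition}
Let $T$ be the set of all sequences $u=j_1\dots j_m$ of natural numbers such
that $j_i<i$ for all $i$. For $m\geq 1$ set $p(u):=u\cut(m-1)$ and
$f(u):=u\cut j_m$. Set $p(\varepsilon):=f(\varepsilon):=\varepsilon$ and
$\T:=(T,p,f)$.
\end{definition}

Let $\G_3$ be the graph of the level $3$ system with symbols $\bot,a$, initial
state $q$, and the following rules.
\[
\begin{array}{lll}
(1) & q\to q'\colon & \test{\bot};\ \Clone{3};\ \Push{a,3};\ \Clone{2}\\
(2) & q\to q'\colon & \test{a};\ \Clone{3};\ \Pop{2};\ \Push{a,3};\ \Clone{2}\\
(3) & q'\to q'\colon & \Pop{1}\\
(4) & q'\to q\colon & \test{a}\\
(\mathrm{root}) & q\to q\colon & \test{\bot}\\
(\mathrm{par}) & q\to q\colon & \Pop{3}\\
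(\mathrm{ptr}) & q\to q\colon & \test{a};\ \Col
\end{array}
\]

\begin{lemma}\label{lem:tree}
There is a copy of $\T$ in $\G_3$ such that its universe and the graphs of $p$
and $f$ are $\ep$-definable.
\end{lemma}
\begin{proof}
Set $w_i:=\bot(a,3,1)\dots(a,3,i)$. For $u\in T$ we define a $3$-stack $s_u$ of
width $|u|+1$ by
\[
s_\varepsilon:=[[w_0]],\qquad
s_{uj}:=s_u:[w_{|u|+1}:w_{j+1}]\quad\text{for }0\leq j\leq|u|.
\]
These stacks are pairwise distinct. Let $|u|=m$. Exactly one of the rules (1)
and (2) applies to $(q,s_u)$. When it performs its push, the width is $m+2$ and
the topmost $2$-stack is $[w_m]$. Hence, it produces $s_u:[w_{m+1}:w_{m+1}]$.
From there, rules (3) and (4) return to state $q$ with exactly the stacks
$s_{uj}$ for $0\leq j\leq m$.

The rule (root) applies only to $(q,s_\varepsilon)$, where it is a loop. The
rules (par) and (ptr) apply exactly to the configurations $(q,s_{uj})$. The
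first one leads to $(q,s_u)$. The second one keeps the first $j+1$ entries of
$s_{uj}$ and thus leads to $(q,s_{u\cut j})$.

It follows that the reachable configurations with state $q$ are the $(q,s_u)$.
On these, the formula $x\edge{par}y\lor x\edge{root}y$ defines the graph of
$p$, and $x\edge{ptr}y\lor x\edge{root}y$ defines the graph of $f$. The
universe is the domain of $p$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Every relation that is $\Sigma_2$-definable in $\T$ is $\Sigma_2$-definable in
$\G_3$.
\end{corollary}
\begin{proof}
Consider $\exists\bar x\forall\bar y\,\psi$ with $\psi$ quantifier-free.
Introduce a further universally quantified variable for each term in $\psi$.
Replace $\psi$ by an implication whose premise says that $\bar y$ lies in $T$
and that the new variables have the values of their terms. The premise is
$\ep$, and the conclusion is a Boolean combination of equations between
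variables. Hence, this part is universal. Finally, add the $\ep$ condition that
$\bar x$ and the free variables lie in $T$.
\end{proof}

\subsection{Defining Addition and Multiplication}

In $\T$ the condition $x=\varepsilon$ is expressed by $p(x)=x$. We write
$x\lessdot y$ for $p(y)=x\land x\neq y$; this implies $|y|=|x|+1$. The pointers
of the children of $x$ range over all prefixes of $x$. Thus,
\begin{equation}\label{eq:prefix}
\varphi(z)\text{ holds for all }z\preceq x
\quad\text{iff}\quad
\T\models\forall y\,\bigl(p(y)=x\to\varphi(f(y))\bigr).
\end{equation}
We represent the number $m$ by the sequence $0^m$. By \eqref{eq:prefix}, the
set of these sequences is defined by a universal formula, which says that
$f(z)=\varepsilon$ for all $z\preceq x$.

We next describe a computation on four registers. Call $z$ \emph{marked} if
$f(z)=p(z)$. The registers of $z$ are the pointers of its four nearest proper
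ancestors, and the previous step of the computation is at the fifth one:
\[
A(z):=f(p(z)),\quad B(z):=f(p^2(z)),\quad R(z):=f(p^3(z)),\quad
C(z):=f(p^4(z)),\quad z^-:=p^5(z).
\]
We call $z$ \emph{correct} if one of the following quantifier-free conditions
holds.
\begin{itemize}
\item[(i)] $B(z)=R(z)=C(z)=\varepsilon$.
\item[(ii)] $z^-$ is marked, $A(z)=A(z^-)$, $B(z)=B(z^-)$,
  $R(z^-)\lessdot R(z)$, and $C(z^-)\lessdot C(z)$.
\item[(iii)] $z^-$ is marked, $A(z)=A(z^-)=R(z^-)$, $B(z^-)\lessdot B(z)$,
  $R(z)=\varepsilon$, and $C(z)=C(z^-)$.
\end{itemize}
Let $\mu(x_1,x_2,x_3,x_4)$ say that there is a marked $x$ such that
$(A(x),B(x),R(x),C(x))=(x_1,x_2,x_3,x_4)$ and every marked $z\preceq x$ is
correct. By \eqref{eq:prefix}, $\mu$ is $\Sigma_2$.

\begin{lemma}\label{lem:mu}
$\T\models\mu(0^k,0^l,0^r,0^m)$ if and only if $m=kl+r$.
\end{lemma}
\begin{proof}
Let $x$ be a witness for $\mu$. We show by induction on $|z|$ that every marked
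$z\preceq x$ satisfies
\[
|C(z)|=|A(z)|\cdot|B(z)|+|R(z)|.
\]
In case (i) both sides are $0$. In the other two cases some register of $z$
differs from that of $z^-$. So $z^-$ is a marked proper prefix of $z$, and the
equation holds for $z^-$. In case (ii) both sides increase by $1$, and in case
(iii) both sides keep their value. For $z=x$ we obtain $m=kl+r$.

Conversely, let $m=kl+r$. Consider the following steps on quadruples of
numbers:
\[
(k,l',r',m')\mapsto(k,l',r'+1,m'+1)\quad\text{and}\quad
(k,l',k,m')\mapsto(k,l'+1,0,m').
\]
They lead from $(k,0,0,0)$ to $(k,l,r,m)$: perform $l$ rounds, each consisting
of $k$ steps of the first kind and one of the second kind, and then $r$ steps
of the first kind. Choose $N$ larger than all numbers in this sequence of
quadruples. We build $x$ starting from $0^N$. For each quadruple $(k,l',r',m')$
in turn, we append the entries $m',r',l',k$, followed by a fifth entry that
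equals the length of the sequence built so far.

The prefix ending in this fifth entry is marked, and its registers are
$0^k,0^{l'},0^{r'},0^{m'}$. It satisfies (i) for the first quadruple, and (ii)
or (iii) for the later ones. A prefix ending in one of the other four entries
is not marked, because its last entry is smaller than $N$ while its parent has
length at least $N$. The marked prefixes of $0^N$ are $\varepsilon$ and $0$,
and both satisfy (i). Hence, $x$ is a witness for $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
The universe of the interpretation is $\{0^m:m\in\N\}$. On this set,
$\lessdot$ is the successor relation. The representatives $\mathbf{0}$ and
$\mathbf{1}$ of $0$ and $1$ are the root and its only child, so they are
definable without quantifiers. By Lemma~\ref{lem:mu}, $\mu(x,\mathbf{1},y,z)$
defines addition and $\mu(x,y,\mathbf{0},z)$ defines multiplication. All these
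formulas are $\Sigma_2$, and Corollary~\ref{cor:transfer} transfers them to
$\G_3$.
\end{proof}

\section{Existential Definitions on Level 4}\label{sec:four}

We now remove the universal quantifiers at the cost of one level.

\begin{proposition}\label{prop:four}
There is a $4$-CPG $\G_4$ in which $\Ar$ has a simple $\ep$ interpretation.
\end{proposition}

Following a link destroys the part of the stack that contains it. For this
reason our protocol records only one equation for each step of a computation.
Queue machines fit this restriction.

A \emph{queue machine} has a finite alphabet $\Gamma$ with $a\in\Gamma$, a
finite set $E$ of states containing distinct states $e_0$ and
$e_{\mathrm{acc}}$, and finitely many instructions
$(e,\gamma,e',v)\in E\times\Gamma\times E\times\Gamma^*$. In state $e$, such an
instruction removes $\gamma$ from the front of the queue, appends $v$ at the
rear, and enters $e'$. The machine accepts $m\geq 1$ if some computation leads
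from $(e_0,a^m)$ to the state $e_{\mathrm{acc}}$ and all queues in this
computation are nonempty. Every c.e.\ set of positive integers is the set
accepted by some queue machine. This is the classical simulation of a Turing
machine by rotating its tape through the queue. The queue stays nonempty
because an end marker is appended in the first step and is appended again by
every instruction that removes it.

\subsection{Numbers and Queues}

For $u=\gamma_1\dots\gamma_m\in\Gamma^*$ and $0\leq j<m$ we define a word and
two $2$-stacks:
\[
w_u:=\bot(\gamma_1,2,1)\dots(\gamma_m,2,m),\qquad
c_u:=w_{u\cut 0}:w_{u\cut 1}:\dots:w_{u\cut m},\qquad
d_{u,j}:=c_u:w_{u\cut(j+1)}.
\]
The stack $d_{u,j}$ determines $u$ and $j$. It represents the queue
$\gamma_{j+1}\dots\gamma_m$, i.e., the word $u$ has been written and $j$
letters have been removed. The following facts are immediate.
\begin{itemize}
\item[(F1)] $\Clone{2};\Push{\gamma,2}$ turns $c_u$ into $c_{u\gamma}$. We
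  write $\mathrm{app}_v$ for the sequence of such operations that turns $c_u$
  into $c_{uv}$.
\item[(F2)] The stacks obtained from $c_u$ by $\Clone{2}$, any number of
  $\Pop{1}$, and the test $\test{\Gamma}$ are exactly the $d_{u,j}$.
\item[(F3)] The topmost symbol of $d_{u,j}$ is $\gamma_{j+1}$. Moreover,
  $\Pop{2}(d_{u,j})=c_u$, and $\Col(d_{u,j})=c_{u\cut j}$ has width $j+1$.
\end{itemize}

Our system has initial state $\st{num}$. Its first group of rules is the
following.
\[
\begin{array}{lll@{\qquad\quad}lll}
(\mathrm{N1}) & \st{num}\to\st{num}\colon & \mathrm{app}_a &
(\mathrm{zero}) & \st{num}\to\st{num}\colon & \test{\bot}\\
(\mathrm{N2}) & \st{num}\to\st{sel}\colon & \Clone{2} &
(\mathrm{rear}) & \st{pair}\to\st{num}\colon & \Pop{2}\\
(\mathrm{N3}) & \st{sel}\to\st{sel}\colon & \Pop{1} &
(\mathrm{front}) & \st{pair}\to\st{num}\colon & \Col\\
(\mathrm{N4}) & \st{sel}\to\st{pair}\colon & \test{a}
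\end{array}
\]
In the states $\st{num}$ and $\st{pair}$, these rules reach exactly the
configurations
\[
\underline{i}:=(\st{num},[[c_{a^i}]])\quad(i\geq 0)\qquad\text{and}\qquad
\langle i,j\rangle:=(\st{pair},[[d_{a^i,j}]])\quad(i>j\geq 0).
\]
We have $\langle i,j\rangle\edge{rear}\underline{i}$ and
$\langle i,j\rangle\edge{front}\underline{j}$, and the rule (zero) defines
$\underline{0}$.

\subsection{Two Ways to the Same Stack}

\begin{lemma}\label{lem:difference}
Given finitely many c.e.\ sets $X$ of positive integers, the system above can
be extended to a system of level $4$ in whose graph each of the relations
\[
D_X:=\{(\underline{i},\underline{j}): i-j\in X\}
\]
is $\ep$-definable.
\end{lemma}
\begin{proof}
For each $X$ we take a queue machine that accepts $X$, and we add the rules
below. Different machines get disjoint sets of states and rule names, so it
suffices to consider one of them. The symbols $\bot$ and $\star$ are not in
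$\Gamma$. There is one rule (G2) for each instruction $(e,\gamma,e',v)$, there
are rules (G3) and (G4) for each $e\in E$, and $t$ ranges over $\{1,2\}$.
\[
\begin{array}{lll}
(\mathrm{G1}) & \st{pair}\to e_0\colon &
   \Clone{4};\ \Push{\star,4};\ \Clone{3};\ \Pop{1}\\
(\mathrm{G2}) & e\to\st{sel}_{e'}\colon &
   \test{\gamma};\ \Clone{3};\ \Pop{2};\ \mathrm{app}_v;\ \Clone{2}\\
(\mathrm{G3}) & \st{sel}_e\to\st{sel}_e\colon & \Pop{1}\\
(\mathrm{G4}) & \st{sel}_e\to e\colon & \test{\Gamma}\\
(\mathrm{G5}) & e_{\mathrm{acc}}\to\st{ver}_t\colon & \test{\Gamma}\\[1mm]
(\mathrm{V}_1) & \st{ver}_1\to\st{ver}_1\colon &
   \test{\Gamma};\ \Col;\ \Pop{2};\ \Clone{4};\ \Pop{3}\\
(\mathrm{V}_2) & \st{ver}_2\to\st{ver}_2\colon &
   \Pop{3};\ \test{\Gamma};\ \Clone{3};\ \Col;\ \Clone{4};\ \Pop{3}\\
(\mathrm{fin}_t) & \st{ver}_t\to\st{end}\colon & \Pop{3};\ \test{\star}\\
(\mathrm{ret}) & \st{end}\to\st{pair}\colon & \Col
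\end{array}
\]
We determine all configurations that these rules reach from
$\langle i,j\rangle$.

\emph{Guessing.} Set $u_0:=a^i$, $j_0:=j$ and $d_0:=d_{u_0,j_0}$. An
\emph{attempt} is a sequence $(e_0,d_0),\dots,(e_k,d_k)$ with $d_h=d_{u_h,j_h}$
that has the following property. For each $1\leq h\leq k$ there is an
instruction $(e_{h-1},\gamma,e_h,v)$ such that $\gamma$ is the topmost symbol
of $d_{h-1}$ and $u_h=u_{h-1}v$. The numbers $j_h<|u_h|$ for $h\geq 1$ are
arbitrary. The attempt is \emph{accepting} if $e_k=e_{\mathrm{acc}}$. Clearly,
$i-j\in X$ if and only if there is an accepting attempt such that
\begin{equation}\label{eq:honest}
j_h=j_{h-1}+1\quad\text{for all }1\leq h\leq k.
\end{equation}
Let $d_0^\star$ be $d_0$ with the letter $(\star,4,1)$ pushed on top, and let
$L_h$ be the $3$-stack $[d_0^\star:d_0:d_1:\dots:d_h]$. Rule (G1) produces
$(e_0,[d_0]:L_0)$. By (F1)--(F3), the configurations with a state in $E$ that
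are reached by (G1)--(G4) are exactly the $(e_k,[d_0]:L_k)$ given by attempts.
Rule (G5) passes the accepting ones on to $\st{ver}_1$ and $\st{ver}_2$.

\emph{Recording.} Assume that the topmost $3$-stack is $L_h$ with $h\geq 1$.
Rule $(\mathrm{V}_t)$ replaces it by the two $3$-stacks $(L_{h-1}:b^t_h)$ and
$L_{h-1}$, where by (F3)
\[
b^1_h=c_{u_h\cut(j_h-1)}\text{ has width }j_h,\qquad
b^2_h=c_{u_{h-1}\cut j_{h-1}}\text{ has width }j_{h-1}+1.
\]
Here $(\mathrm{V}_1)$ is blocked if $j_h=0$. The rule $(\mathrm{fin}_t)$ does
not apply for $h\geq 1$.

If the topmost $3$-stack is $L_0$, then $(\mathrm{fin}_t)$ applies and
$(\mathrm{V}_2)$ is blocked by its test. Rule $(\mathrm{V}_1)$ may apply, but it
leaves $[d_0^\star]$ on top, after which no rule applies. Therefore, the
targets of $(\mathrm{fin}_t)$ are exactly the configurations with state
$\st{end}$ and stack
\begin{equation}\label{eq:protocol}
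[d_0]:(L_{k-1}:b^t_k):(L_{k-2}:b^t_{k-1}):\dots:(L_0:b^t_1):[d_0^\star]
\end{equation}
for an accepting attempt in which all $b^t_h$ are defined. From there, (ret)
follows the link of $\star$ back to $\langle i,j\rangle$. In particular, no new
configurations arise in the states $\st{pair}$ and $\st{num}$.

\emph{Comparing.} We claim that $D_X(x,x')$ is defined by
\[
\exists y\,\exists z\,\exists z_1\,\exists z_2\,
\bigl(y\edge{rear}x\land y\edge{front}x'\land z\edge{ret}y\land
z_1\edge{fin_1}z\land z_2\edge{fin_2}z\bigr).
\]
If $i-j\in X$, take an accepting attempt that satisfies \eqref{eq:honest}.
Since $u_{h-1}\preceq u_h$, we have $b^1_h=b^2_h$ for all $h$. So both values
of $t$ give the same stack \eqref{eq:protocol}, and the formula holds for
$(\underline{i},\underline{j})$.

Conversely, assume that the formula holds. Then $y=\langle i,j\rangle$,
$x=\underline{i}$ and $x'=\underline{j}$ for some $i>j$. The stack of $z$ has
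the form \eqref{eq:protocol} for one accepting attempt with $t=1$ and for a
second accepting attempt with $t=2$. This stack determines $k$ and
$d_0,\dots,d_{k-1}$, so the two attempts agree on $k$ and on
$j_0,\dots,j_{k-1}$. Moreover, $b^1_h$ of the first attempt equals $b^2_h$ of
the second one for $1\leq h\leq k$. Comparing widths, we see that the first
attempt satisfies \eqref{eq:honest}. Hence, $i-j\in X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
We represent $m$ by $\underline{2^m}$. The universe is defined by
$D_P(x,\underline{0})$, where $P$ is the set of powers of $2$. For a binary
c.e.\ relation $S$ on $\N$ consider the c.e.\ sets
\begin{gather*}
X:=\{2^m-2^l:m>l,\ (m,l)\in S\},\qquad Y:=\{2^l-2^m:m<l,\ (m,l)\in S\},\\
Z:=\{2^m:(m,m)\in S\}.
\end{gather*}
A positive difference of two powers of $2$ determines both of them. Thus, on
our universe $S$ is defined by
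\[
D_X(x,y)\lor D_Y(y,x)\lor\bigl(x=y\land D_Z(x,\underline{0})\bigr).
\]
Fix a computable bijection $(\pi_1,\pi_2)\colon\N\to\N^2$. Let $S$ range over
the graphs of five functions: the successor, $\pi_1$, $\pi_2$, $\pi_1+\pi_2$
and $\pi_1\cdot\pi_2$. Let $\G_4$ be the graph that Lemma~\ref{lem:difference}
provides for $P$ and the resulting sets $X,Y,Z$. Now $x+y=z$ if and only if
there is some $w$ with $\pi_1(w)=x$, $\pi_2(w)=y$ and $(\pi_1+\pi_2)(w)=z$.
This is an $\ep$ condition, and multiplication is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Theorem~\ref{thm:dprm}, we can compute from a c.e.\ presentation a simple
$\ep$ interpretation in $\Ar$. We compose it with the interpretations from
Propositions~\ref{prop:three} and~\ref{prop:four}. The results are $\Sigma_2$
and $\ep$, respectively, because both classes are closed under $\land$, $\lor$
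and $\exists$.
\end{proof}

\section{Lower Bounds for the First Two Levels}\label{sec:lower}

In this section we show that the level $n+1$ in Kartzow's interpretation is
optimal for $n=2$ and for $n=1$.

\subsection{A 2-NPT That Is Not Tree-Automatic}

A structure is \emph{tree-automatic} if its elements can be identified with the
members of a regular set of finite labelled binary trees such that each
relation is recognised by a finite tree automaton reading the superposition of
its arguments. All definable relations of such a structure are recognised in
this way \citep{BG00}, and the class is closed under quotients by such
relations \citep[Corollary~4.2]{CL07}. Hence, it is closed under
interpretations. Every $2$-CPG is tree-automatic, even after
$\varepsilon$-contraction and expansion by regular reachability relations
\citep[Theorem~1.1]{Kar13}.

The first half of the next proof is the usual growth argument for automatic
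structures, which goes back to \citet{KN95}.

\begin{lemma}\label{lem:growth}
Let $X$ be an infinite definable set and $S$ a definable binary relation in a
tree-automatic structure. Assume that $S(x):=\{y:(x,y)\in S\}$ is finite for
all $x\in X$. Then there is a constant $c$ such that, for every $k\geq 1$, at
least $k$ elements $x\in X$ satisfy $|S(x)|\leq 2^{ck}$.
\end{lemma}
\begin{proof}
Write $\|x\|$ for the number of nodes of the tree $x$, and let the automaton
for $S$ have $h$ states. Let $x\in X$ and $y\in S(x)$. If some branch of $y$
had more than $h$ nodes outside the domain of $x$, an accepting run would
repeat a state on them. Iterating the context between the two occurrences does
not affect $x$, so $S(x)$ would be infinite. Hence, the domains of all
$y\in S(x)$ lie within one set of at most
$\|x\|+(\|x\|+1)(2^h-1)$ nodes. This gives $|S(x)|\leq 2^{c_1\|x\|}$ for some
constant $c_1$.

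The set $X$ is an infinite regular tree language. By iterating one context in
one of its members, we obtain distinct trees $x_1,x_2,\ldots\in X$ with
$\|x_i\|\leq c_2i$ for some constant $c_2$. The trees $x_1,\dots,x_k$ satisfy
the claim for $c:=c_1c_2$.
\end{proof}

\begin{proposition}\label{prop:notTA}
For every $n\geq 2$ there is an $n$-NPT that is not tree-automatic.
\end{proposition}
\begin{proof}
Consider the $n$-PS with initial state $q_0$ and the following transitions,
where $i,j\in\{0,1\}$:
\[
\begin{array}{llll}
(q_0,\bot,q_0,\Push{a}), & (q_0,a,q_0,\Push{a}), &
(q_0,a,q_1,\Clone{n}), & (q_1,a,r_0,\Clone{n}),\\
(r_i,a,r_j,\Pop{1}), & (r_i,\bot,q_2,\Pop{n}), &
(q_2,a,q_1,\Pop{1}), & (q_1,\bot,q_3,\Pop{n}).
\end{array}
\]
Each entry of a reachable $n$-stack contains a single word, with which we
identify it. For $m\geq 1$ let $\rho_m$ be the run that consists of $m$ push
transitions. The set $X:=\{\rho_m:m\geq 1\}$ is definable, because it consists
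of the targets of the edges for the first two transitions.

A jump from $\rho_m$ starts with the step to $(q_1,\bot a^m:\bot a^m)$. From
$(q_1,\bot a^m:\bot a^l)$ with $l\geq 1$, the system clones the topmost word and
pops the $l$ letters of the copy, making a binary choice at each of them. It
then discards the copy and arrives in $(q_1,\bot a^m:\bot a^{l-1})$. For $l=0$
it completes the jump. Thus, $\rho_m$ has exactly $2^{m(m+1)/2}$ jump
successors. Among any $k$ elements of $X$, one therefore has at least
$2^{k(k+1)/2}$ jump successors. By Lemma~\ref{lem:growth}, the structure is not
tree-automatic.
\end{proof}

\subsection{A 1-NPT That Is Not Superstable}

In a $1$-CPG the source of an edge is determined by its target and the
transition used. So these graphs have bounded degree. It is well known that
edge-labelled graphs of bounded degree are superstable, and we recall the
reason. Let $A$ be a set of parameters in an elementary extension. The
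connected components that meet $A$ contain at most $|A|+\aleph_0$ elements. If
two other elements have isomorphic pointed components, then an automorphism
fixing $A$ maps one to the other. Hence, at most $|A|+2^{\aleph_0}$ types over
$A$ are realised.

\begin{proposition}\label{prop:notSS}
There is a $1$-NPT that is not superstable. Hence, it is not interpretable in
any graph of bounded degree.
\end{proposition}
\begin{proof}
Take the $1$-PS with one state that can always push $a$ and can pop $a$
whenever it is on top. We write $\mathtt{u}$ for a push and $\mathtt{d}$ for a
pop, so that the runs are the prefixes of well-matched words. Set
$B_i:=\mathtt{u}^i\mathtt{d}^i$. For $\nu=i_1\dots i_k\in\N^*$ set
\[
x_\nu:=\mathtt{u}B_{i_1}\,\mathtt{u}B_{i_2}\cdots\mathtt{u}B_{i_k}
\qquad\text{and}\qquad y_\nu:=x_\nu\mathtt{d}^k.
\]
The $x_\nu$ are pairwise distinct, because the displayed occurrences of
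$\mathtt{u}$ are exactly the unmatched ones. Let $g_l$ be the definable partial
function that removes the last $l$ transitions of a run and then follows a jump
edge backwards. For $l<k$, the last letter of $x_\nu\mathtt{d}^{k-l}$ matches
the $(l+1)$-st unmatched $\mathtt{u}$ of $x_\nu$. Thus,
\[
g_l(y_\nu)=x_{\nu\cut l}\quad\text{for all }l<|\nu|.
\]

Let $\lambda\geq 2^{\aleph_0}$ be a cardinal of countable cofinality, so that
$\lambda^{\aleph_0}>\lambda$. Consider constants $x_\nu$ for
$\nu\in\lambda^{<\omega}$ and $y_\eta$ for $\eta\in\lambda^\omega$. We require
that the $x_\nu$ are pairwise distinct and that $g_l(y_\eta)=x_{\eta\cut l}$
for all $l$. Finitely many of these requirements can be satisfied in our tree:
cut each $\eta$ at a sufficiently large length and rename the finitely many
remaining ordinals by distinct natural numbers. By compactness, all of them are
satisfied in an elementary extension. There the $y_\eta$ have
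$\lambda^{\aleph_0}$ different types over the $\lambda$ parameters $x_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Level $3$ suffices for all $n$ by Theorem~\ref{thm:universal}. Level $2$
suffices for $n=1$ by Kartzow's interpretation of $n$-NPT in $(n+1)$-CPG
\citep{Kar11,Kar12}. For $n=1$, Proposition~\ref{prop:notSS} excludes level
$1$. For $n\geq 2$, Proposition~\ref{prop:notTA} excludes the levels $1$ and
$2$, because every structure interpretable in a $2$-CPG is tree-automatic.
\end{proof}

\section{Interpretations in Nested Pushdown Trees}\label{sec:converse}

It remains to prove Theorem~\ref{thm:converse}. We show that all nested
pushdown trees are stable, using the following criterion.

\begin{theorem}[\citealp{PZ78}; see also \citealp{AA14}]\label{thm:PZ}
Consider an edge-labelled directed graph. Assume that for every $l$ there is an
$m$ such that the underlying undirected graph does not contain $m$ vertices
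that are pairwise joined by internally disjoint paths of length at most $l$
whose inner vertices avoid these $m$ vertices. Then the graph is stable.
\end{theorem}

Fix an $n$-NPT. We consider three partial functions on runs: the parent, the
jump predecessor, and the \emph{caller}, which is the longest prefix of smaller
width. Each of them changes the width by at most $1$. Let $\RA_l(\rho)$ be the
set of runs obtained from $\rho$ by at most $l$ applications of these
functions. These are the relevant $l$-ancestors of \citet{Kar12}, and there are
at most $4^l$ of them. The next lemma is a variant of his triangle inequality.
We include the proof because we need it on all levels.

\begin{lemma}\label{lem:ancestors}
Let $\rho_0,\dots,\rho_l$ be an undirected path on which no run is shorter than
$\rho_0$. Then $\rho_0\in\RA_l(\rho_l)$.
\end{lemma}
\begin{proof}
We proceed by induction. Assume that $\rho_0\in\RA_i(\rho_i)$ and set
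$\rho:=\rho_{i+1}$. If the edge points from $\rho_i$ to $\rho$, then clearly
$\rho_0\in\RA_{i+1}(\rho)$. Otherwise, $\rho$ is the parent or the jump
predecessor of $\rho_i$. Since $\rho$ is not shorter than $\rho_0$, we have
$\rho_0\preceq\rho\prec\rho_i$.

Let $\rho_i=\pi_0,\pi_1,\dots,\pi_k=\rho_0$ with $k\leq i$ be obtained by
successive applications of the three functions. If $\rho$ occurs in this
sequence, we are done. Otherwise, $\pi_{t+1}\prec\rho\prec\pi_t$ for some $t$.
Then $\pi_{t+1}$ is the jump predecessor or the caller of $\pi_t$, so all runs
strictly between these two are wider than $\pi_{t+1}$. Let $d$ be the
difference between the widths of $\rho$ and $\pi_{t+1}$. It follows that $d$
applications of the caller function lead from $\rho$ to $\pi_{t+1}$. The widths
of $\rho$ and $\pi_{t+1}$ differ from that of $\pi_0$ by at most $1$ and $t+1$,
respectively, whence $d\leq t+2$. So $\rho_0$ is reached from $\rho$ in at most
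$(t+2)+(k-t-1)\leq i+1$ steps.
\end{proof}

\begin{proposition}\label{prop:stable}
Every nested pushdown tree is stable.
\end{proposition}
\begin{proof}
We use the counting argument familiar from weak colouring numbers. Let $m$
vertices be joined by paths as in Theorem~\ref{thm:PZ}. On each of these paths
choose a shortest run $\pi$ and an endpoint $\rho\neq\pi$. By
Lemma~\ref{lem:ancestors}, $\pi\in\RA_l(\rho)$. The pair $(\rho,\pi)$ determines
the path, because $\pi$ is either an inner vertex or the other endpoint. Hence,
$\binom{m}{2}\leq m\cdot 4^l$, which bounds $m$ in terms of $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The rules (N1)--(N4), (rear) and (front) of Section~\ref{sec:four} only use
operations of level at most $2$, so they define a $2$-CPG. In this graph the
formula $\exists y\,(y\edge{rear}x\land y\edge{front}x')$ defines the order
$\{(\underline{i},\underline{j}):i>j\}$. Thus, the graph is not stable. By
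Proposition~\ref{prop:stable}, it is not interpretable in any nested pushdown
tree. This settles all $k\geq 2$.

Now consider a $1$-CPG. The language
$K:=\{wq:(q,\bot w)\text{ is reachable}\}$ is regular \citep{Bue64}. We turn a
complete deterministic automaton for $K$ into an $n$-PS that guesses the input
letters and pushes them. Its nested pushdown tree is the tree of all input
words and has no jump edges. The edge labels reveal the last letter and the
state of the automaton, so $K$ is definable. An edge of the given graph leads
from $wq$ to $w\sigma q'$ or from $w\sigma q$ to $wq'$, subject to a condition
on the topmost symbol. These relations are definable from the labelled parent
relation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how nested pushdown trees and collapsible pushdown graphs
are related by first-order interpretations. Kartzow's bound $n+1$ is optimal
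for $n\leq 2$, and it can be replaced by $3$ for all larger $n$. The reason is
that one graph of level $3$ interprets exactly the arithmetical structures. In
the other direction, nested pushdown trees interpret the first level of the
collapsible hierarchy but not the second one.

Some questions remain. We have positive existential interpretations of all
nested pushdown trees on level $4$, but we do not know whether level $3$
suffices for these particular structures. Our lower bounds for $n\leq 2$ use
the jump edges, so they do not cover the plain unfoldings of pushdown systems.
Finally, our interpretations in $\G_3$ and $\G_4$ use edges in both directions,
and they do not preserve decidability of the modal $\mu$-calculus. For a notion
of interpretation that does preserve it, the level $n+1$ may still be
necessary.

\begin{thebibliography}{99}

\bibitem[Adler and Adler(2014)]{AA14}
H.~Adler and I.~Adler. 2014.
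Interpreting nowhere dense graph classes as a classical notion of model theory.
\emph{European J. Combin.} 36, 322--330.

\bibitem[Alur et~al.(2006)]{ACM06}
R.~Alur, S.~Chaudhuri, and P.~Madhusudan. 2006.
Languages of nested trees.
In \emph{CAV 2006}, LNCS 4144, 329--342.

\bibitem[Blumensath and Gr\"adel(2000)]{BG00}
A.~Blumensath and E.~Gr\"adel. 2000.
Automatic structures.
In \emph{LICS 2000}, 51--62.

\bibitem[Broadbent(2012)]{Bro12}
C.~H. Broadbent. 2012.
The limits of decidability for first order logic on CPDA graphs.
In \emph{STACS 2012}, LIPIcs 14, 589--600.

\bibitem[Broadbent(2014)]{Bro14}
C.~H. Broadbent. 2014.
On first-order logic and CPDA graphs.
\emph{Theory Comput. Syst.} 55. doi:10.1007/s00224-014-9533-0.

\bibitem[B\"uchi(1964)]{Bue64}
J.~R. B\"uchi. 1964.
Regular canonical systems.
\emph{Arch. Math. Logik Grundlagenforsch.} 6, 91--111.

\bibitem[Colcombet and L\"oding(2007)]{CL07}
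T.~Colcombet and C.~L\"oding. 2007.
Transforming structures by set interpretations.
\emph{Log. Methods Comput. Sci.} 3(2). arXiv:cs/0703039.

\bibitem[Hague et~al.(2008)]{HMOS08}
M.~Hague, A.~S. Murawski, C.-H.~L. Ong, and O.~Serre. 2008.
Collapsible pushdown automata and recursion schemes.
In \emph{LICS 2008}, 452--461.

\bibitem[Hodges(1993)]{Hod93}
W.~Hodges. 1993.
\emph{Model Theory}. Cambridge University Press.

\bibitem[Kartzow(2011)]{Kar11}
A.~Kartzow. 2011.
\emph{First-Order Model Checking on Generalisations of Pushdown Graphs}.
Ph.D. thesis, Technische Universit\"at Darmstadt. arXiv:1202.0137.

\bibitem[Kartzow(2012)]{Kar12}
A.~Kartzow. 2012.
First-order logic on higher-order nested pushdown trees.
arXiv:1202.1980.

\bibitem[Kartzow(2013)]{Kar13}
A.~Kartzow. 2013.
Collapsible pushdown graphs of level 2 are tree-automatic.
\emph{Log. Methods Comput. Sci.} 9(1:12). arXiv:1303.2453.

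\bibitem[Kartzow and Parys(2012)]{KP12}
A.~Kartzow and P.~Parys. 2012.
Strictness of the collapsible pushdown hierarchy.
In \emph{MFCS 2012}. arXiv:1201.3250.

\bibitem[Khoussainov and Nerode(1995)]{KN95}
B.~Khoussainov and A.~Nerode. 1995.
Automatic presentations of structures.
In \emph{Logic and Computational Complexity}, LNCS 960, 367--392.

\bibitem[Matiyasevich(1993)]{Mat93}
Yu.~V. Matiyasevich. 1993.
\emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem[Parys(2014)]{Par14}
P.~Parys. 2014.
First-order logic on CPDA graphs.
In \emph{CSR 2014}, LNCS 8476.

\bibitem[Podewski and Ziegler(1978)]{PZ78}
K.-P. Podewski and M.~Ziegler. 1978.
Stable graphs.
\emph{Fund. Math.} 100, 101--107.

\end{thebibliography}

\end{document}
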